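\documentclass[english]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SA}{|\cS||\cA|}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Qtil}{\widetilde{Q}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\pip}{\widehat{\pi}^{\star}_{\pp}}
\newcommand{\real}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{Breaking the Sample Size Barrier by Convexity:\\
A Short Proof for Model-Based Reinforcement Learning}
\author{Claude}
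\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sample complexity of model-based planning in a $\gamma$-discounted Markov decision process (MDP) with a generative model. Li, Wei, Chi and Chen proved that, up to a logarithmic factor, $\frac{\SA}{(1-\gamma)^3\varepsilon^2}$ samples yield an $\varepsilon$-optimal policy for every $\varepsilon\in(0,\frac{1}{1-\gamma}]$. We give a short, self-contained proof in two steps. First, changing one coordinate of the empirical Bellman operator shows that the exponential Markov inequality holds for the empirical optimal value function exactly as it does for a fixed vector. Second, a convex change of variables turns this inequality into a linear Bellman inequality in the true MDP. The proof computes no variance, and it needs no Bernstein inequality, absorbing MDP, covering argument or high-order expansion. It treats perturbed, conservative and plain planning together, and it gives the optimal logarithmic factor with a small explicit constant.
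\end{abstract}

\tableofcontents

\section{Introduction}

In reinforcement learning (RL), an agent must find a good policy for a Markov decision process (MDP) whose transition probabilities it knows only through samples. The most basic sampling mechanism is a generative model \citep{kearns1999}, which returns independent transitions from any requested state-action pair. The most basic algorithm is model-based: estimate the transition probabilities by their empirical frequencies, and solve the estimated MDP.

Consider a discounted MDP with state space $\cS$, action space $\cA$ and effective horizon $H:=\frac{1}{1-\gamma}$. Building on \citet{azar2013}, \citet{agarwal2020} showed that the model-based approach finds an $\varepsilon$-optimal policy from about $H^3/\varepsilon^2$ samples per state-action pair, provided that $\varepsilon\le\sqrt H$. This proviso excludes all sample sizes below $H^2$. The main theorem of \citet{li2020} removed this barrier and reached the whole range $\varepsilon\le H$, for a planner that slightly perturbs the rewards.

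\paragraph{Motivation: the length of the analysis.}
The proof of \citet{li2020} expands the error to logarithmic order and controls a hierarchy of iterated variances. It decouples the learned policy from the data through a net of absorbing MDPs and a random action gap. Later work showed that the perturbation is unnecessary \citep{zurek2024}. The simplest analysis we know of is that of \citet{zurek2026}, who remove the net, simplify the error decomposition and obtain the optimal logarithmic factor. Their argument still uses a family of absorbing MDPs and two Bernstein-type inequalities, whose variance terms must then be summed over the horizon.

\paragraph{Contributions.}
We derive the sample complexity bound from two lemmas, each with an elementary proof of a few lines. Both concern the exponential mean $\cL(V)=\frac1\lambda\log\mathbb{E}[e^{\lambda V(s')}]$ of a vector $V$ at the next state $s'$.
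\begin{itemize}
\item If $V$ satisfies the Bellman inequality of a policy $\pi$ with $\cL$ in place of the expectation, then $V\le V^\pi+\lambda H^2$ (Lemma~\ref{lem:convex}). This follows from convexity of the exponential, and it replaces all of the variance analysis.
\item The empirical mean of the \emph{data-dependent} optimal value function exceeds its exponential mean by more than $b$ with probability at most $e^{-\lambda Nb}$, where $N$ is the number of samples per pair (Lemma~\ref{lem:decouple}). This follows from Markov's inequality at a single auxiliary fixed point.
\end{itemize}
Together they give an error of order $\lambda H^2+\frac{H\log(\SA/\delta)}{\lambda N}$ for every $\lambda>0$ and every $N$, and it only remains to choose $\lambda$. The rates are known; the contribution is the proof. Table~\ref{tab:compare} compares its ingredients with those of earlier proofs. We also reprove the computational clause of the theorem of \citet{li2020}, which needs a small correction inside a logarithm (Remark~\ref{rem:iter}).

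\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.2\textwidth}cp{0.28\textwidth}p{0.3\textwidth}}
\toprule
Analysis & $\varepsilon$-range & Dependence on the data & Accumulation of the errors\\
\midrule
\citet{agarwal2020} & $(0,\sqrt H]$ & absorbing MDPs, net & Bernstein, total variance\\
\citet{li2020} & $(0,H]$ & absorbing MDPs, net, random action gap & Bernstein, total variance, high-order expansion\\
\citet{zurek2026} & $(0,H]$ & absorbing MDPs, bracketing of a monotone residual & two Bernstein-type bounds, error decomposition\\
This paper & $(0,H]$ & one auxiliary fixed point & Markov's inequality, convexity\\
\bottomrule
\end{tabular}
\caption{Ingredients of proofs that $\widetilde O(H^3/\varepsilon^2)$ samples per state-action pair suffice for model-based planning.}
\label{tab:compare}
\end{table}

\section{Problem formulation}

\paragraph{Discounted MDPs.}
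Let $\cM=(\cS,\cA,P,r,\gamma)$ have finite state and action spaces, transition kernel $P$, known rewards $r:\cS\times\cA\to[0,1]$ and discount factor $\gamma\in(0,1)$. Policies are maps $\pi:\cS\to\cA$. The value $V^\pi(s)$ is the expectation of $\sum_{t\ge0}\gamma^tr(s_t,a_t)$ when $s_0=s$ and $\pi$ chooses the actions. The Q-value $Q^\pi(s,a)$ is the same expectation when the first action is $a$. Both lie in $[0,H]$. We fix an optimal policy $\pi^\star$ and write $V^\star$ and $Q^\star$ for its value function and Q-function.

\paragraph{Samples and the empirical MDP.}
For each pair $(s,a)$ we draw $N\ge1$ states from $P(\cdot\mid s,a)$, all draws being independent. Their empirical distribution is $\Phat(\cdot\mid s,a)$. Quantities that belong to the empirical MDP $\widehat{\cM}=(\cS,\cA,\Phat,r,\gamma)$ carry a hat, as in $\Vhat^\pi$, $\Vhat^\star$ and $\Qhat^\star$. The goal is to find a policy $\pi$ with $V^\pi\ge V^\star-\varepsilon$.

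\paragraph{Notation.}
Inequalities between vectors, and scalar functions applied to vectors, are understood entrywise. A scalar added to a vector is added to every entry. Logarithms are natural.

\section{Model-based planning in discounted MDPs}

\subsection{Algorithms}

\paragraph{Perturbed planning.}
Independently of the samples, draw i.i.d.\ variables $\zeta(s,a)\sim\mathsf{Unif}(0,\xi)$ and put $r_\pp=r+\zeta$. Return an optimal policy $\pip$ of $\widehat{\cM}_\pp=(\cS,\cA,\Phat,r_\pp,\gamma)$. The subscript $\pp$ will always indicate that the rewards are $r_\pp$. The policy can be computed by Q-value iteration (QVI) from any $Q_0$ with entries in $[0,H]$, or by policy iteration (PI) from any policy.

\paragraph{Plain and conservative planning.}
For $\omega\ge0$, call a policy $\pi$ \emph{$\omega$-greedy} if
\[
\Qhat^\star(s,\pi(s))\ge\Vhat^\star(s)-\omega\qquad\text{for all }s\in\cS.
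\]
Plain planning returns an optimal policy of $\widehat{\cM}$, which is $0$-greedy. The conservative planner of \citet{li2020} draws $\varsigma\sim\mathsf{Unif}(0,\xi)$ and selects in each state the first action with $\Qhat^\star(s,a)>\Vhat^\star(s)-\varsigma$. Its output is $\xi$-greedy.

\subsection{Theoretical guarantees}

The following is Theorem~1 of \citet{li2020}, with explicit constants.

\begin{theorem}[Perturbed planning]\label{thm:main}
Let $c_0=432$ and $c_1=1/2$. Given $0<\delta<1$ and $0<\varepsilon\le\frac1{1-\gamma}$, suppose that
\begin{equation}\label{eq:assume}
\xi=\frac{c_1(1-\gamma)\varepsilon}{|\cS|^5|\cA|^5}
\qquad\text{and}\qquad
N\ge\frac{c_0\log\big(\frac{\SA}{(1-\gamma)\varepsilon\delta}\big)}{(1-\gamma)^3\varepsilon^2}.
\end{equation}
Then both of the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] $V^{\pip}\ge V^\star-\varepsilon$ and $Q^{\pip}\ge Q^\star-\gamma\varepsilon$.
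\item[(b)] QVI and PI, run on $\widehat{\cM}_\pp$, return exactly $\pip$ after $O\big(\frac1{1-\gamma}\log\frac{\SA}{(1-\gamma)^2\varepsilon\delta}\big)$ iterations.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:iter}
In the logarithm of part (b), \citet{li2020} print $1-\gamma$ where we have $(1-\gamma)^2$. The two counts have the same order whenever $\varepsilon\le H^{1-c}$ for a fixed $c>0$. When $\varepsilon$ is of order $H$, their proof also needs the extra term $H\log H$. Appendix~\ref{app:iter} shows that the statement is false without it.
\end{remark}

Part (a) will follow from a bound that involves no perturbation and no condition on $N$.

\begin{theorem}[Plain and conservative planning]\label{thm:plain}
Let $0<\delta<1$. With probability at least $1-\delta$, for every $\omega\ge0$ and every $\omega$-greedy policy $\pi$,
\[
V^\star-V^\pi\le4\sqrt{\frac{\log(2\SA/\delta)}{(1-\gamma)^3N}}+\frac{\omega}{1-\gamma}.
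\]
\end{theorem}

With $\omega=0$, plain planning is $\varepsilon$-optimal once $N\ge16H^3\varepsilon^{-2}\log(2\SA/\delta)$. With $\omega=\xi$, we recover the guarantee for conservative planning \citep[Theorem~2]{li2020}.

\subsection{Comparisons with prior proofs}

\paragraph{Dependence on the data.}
The vector $\Vhat^\star$ depends on the samples over which it is averaged. \citet{agarwal2020} introduced the remedy of leaving out the samples at one state: they make the state absorbing and take a union bound over a net of possible values for it. \citet{li2020} apply this device to the learned policy, which is why they need a gap between the best and second-best actions.

The closest work to ours is \citet{zurek2026}. They showed that the net can be avoided, using the monotonicity of a scalar Bellman residual of the absorbing MDPs to reduce to two endpoints. They obtained the bound $37\sqrt{H^3\log(16\SA/\delta)/N}$ for plain planning, and a matching lower bound for nonadaptive sampling. The rate in Theorem~\ref{thm:plain}, including its logarithm, is therefore theirs. Our Lemma~\ref{lem:decouple} is a relative of their bracketing argument. It is short because the exponential mean is $1$-Lipschitz in the sup norm, so the confidence bound can itself serve as a coordinate of a contraction. No parametrized family of MDPs has to be built.

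\paragraph{Accumulation of the errors.}
The larger difference lies here. The earlier proofs in Table~\ref{tab:compare} bound each one-step error by a standard deviation, and must then sum these along a trajectory. The total variance lemma of \citet{azar2013} does this when the value function and the transition kernel belong to the same MDP. In the error decomposition they do not. Repairing the mismatch is the source of both the barrier in \citet{agarwal2020} and the expansion in \citet{li2020}. \citet{zurek2026} reduce the task to two Bernstein-type inequalities, one with the empirical variance of $V^\star$ and one with the true variance of $\Vhat^\star$. We keep the moment generating function and never bound it by a variance. Lemma~\ref{lem:convex} then handles the whole horizon at once.

\section{Other related works}

The generative model has also been studied for model-free methods; see \citet{sidford2018} and, for the full range of $\varepsilon$, \citet{chenlu2026}. The monograph of \citet{chen2026} gives a recent account of the area.

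Several of our tools are classical. Inequality \eqref{eq:markov} is the exponential Markov inequality of \citet{chernoff1952}. The exponential mean is the certainty equivalent used in risk-sensitive control \citep{howard1972}, where exponentiating the Bellman equation is a familiar step; see, for example, \citet{fei2021}. In that literature, including recent work with a generative model \citep{bahrami2026}, risk sensitivity is part of the objective. Here it appears only in the analysis of a risk-neutral algorithm. Finally, our proof of the tie-breaking lemma is the threshold argument behind the isolation lemma of \citet{mulmuley1987}.

\section{Analysis}

We state the lemmas and deduce the theorems in this section. Lemmas~\ref{lem:convex}, \ref{lem:decouple} and \ref{lem:tie} are proved in Appendix~\ref{app:proofs}.

\subsection{Matrix notation and Bellman equations}

Write $P_{s,a}$ for the row vector $P(\cdot\mid s,a)$. For a policy $\pi$, let $P_\pi$ be the matrix with rows $P_{s,\pi(s)}$, and let $r_\pi(s)=r(s,\pi(s))$. For $Q\in\real^{\cS\times\cA}$, define
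\[
V_Q(s):=\max_aQ(s,a),\qquad(\cT Q)(s,a):=r(s,a)+\gamma P_{s,a}V_Q .
\]
We use the following textbook facts, valid in every finite discounted MDP \citep[Chapter~6]{puterman1994}.
\begin{itemize}
\item $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$ and $Q^\pi(s,a)=r(s,a)+\gamma P_{s,a}V^\pi$. The matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative, and its rows sum to $H$.
\item $\cT$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^\star$, and $V^\star=V_{Q^\star}$. A policy is optimal if and only if it is greedy for $Q^\star$.
\item If $\pi'$ is greedy for $Q^\pi$, then $\cT Q^\pi\le Q^{\pi'}\le Q^\star$. (This is needed only for PI.)
\end{itemize}
For a parameter $\lambda>0$ and $V\in\real^{\cS}$, define the \emph{exponential mean} under the true kernel by
\[
\cL_{s,a}(V):=\frac1\lambda\log\big(P_{s,a}\,e^{\lambda V}\big).
\]
It is monotone in $V$, and $\cL_{s,a}(V+c)=\cL_{s,a}(V)+c$ for scalars $c$. Hence it is $1$-Lipschitz in $\|\cdot\|_\infty$.

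\subsection{Comparing value functions via convexity}

The first lemma is deterministic. It says that using the exponential mean in place of the mean costs only $\lambda H^2$ over the whole horizon.

\begin{lemma}\label{lem:convex}
Let $\pi$ be a policy, $\lambda>0$ and $b\ge0$. Suppose that $V\in[0,H]^{\cS}$ satisfies
\[
V(s)\le r_\pi(s)+b+\gamma\,\cL_{s,\pi(s)}(V)\qquad\text{for all }s\in\cS.
\]
Then $V\le V^\pi+bH+\lambda H^2$.
\end{lemma}

The reason is that an affine function of $e^{\lambda V}$ satisfies the ordinary, linear Bellman inequality. See Appendix~\ref{app:convex}.

\subsection{Decoupling via one auxiliary fixed point}

For a fixed vector $V\in\real^{\cS}$, independence of the samples gives $\mathbb{E}\,e^{\lambda N\Phat_{s,a}V}=e^{\lambda N\cL_{s,a}(V)}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\mathbb{P}\big\{\Phat_{s,a}V>\cL_{s,a}(V)+b\big\}\le e^{-\lambda Nb}.
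\end{equation}
This is the only concentration inequality we use. The second lemma says that it holds, with no loss, for the random vector $\Vhat^\star$. See Appendix~\ref{app:decouple}.

\begin{lemma}\label{lem:decouple}
For every pair $(s,a)$ and all $\lambda,b>0$,
\[
\mathbb{P}\big\{\Phat_{s,a}\Vhat^\star>\cL_{s,a}(\Vhat^\star)+b\big\}\le e^{-\lambda Nb}.
\]
\end{lemma}

The two lemmas combine into a one-sided error bound.

\begin{lemma}\label{lem:onesided}
Let $\beta>0$ and $\Delta:=2\sqrt{H^3\beta/N}$. With probability at least $1-\SA e^{-\beta}$, for every $\omega\ge0$ and every $\omega$-greedy policy $\pi$,
\[
\Vhat^\star\le V^\pi+\Delta+\omega H.
\]
\end{lemma}

\begin{proof}
Take $\lambda=\sqrt{\beta/(NH)}$ and $b=\lambda H$, so that $\lambda Nb=\beta$ and $bH+\lambda H^2=\Delta$. By Lemma~\ref{lem:decouple} and a union bound, with the stated probability we have $\Phat_{s,a}\Vhat^\star\le\cL_{s,a}(\Vhat^\star)+b$ for all $(s,a)$. On this event, every $\omega$-greedy $\pi$ satisfies
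\[
\Vhat^\star(s)\le\omega+r_\pi(s)+\gamma\Phat_{s,\pi(s)}\Vhat^\star
\le r_\pi(s)+(b+\omega)+\gamma\,\cL_{s,\pi(s)}(\Vhat^\star).
\]
Apply Lemma~\ref{lem:convex} with $V=\Vhat^\star$ and with $b+\omega$ in place of $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}\label{sec:proof-plain}

The bound in the other direction is a special case of Lemma~\ref{lem:onesided}. Consider the MDP with a single action, kernel $P_{\pi^\star}$ and rewards $1-r_{\pi^\star}\in[0,1]$, sampled through the pairs $(s,\pi^\star(s))$. Its true and empirical value functions are $H-V^\star$ and $H-\Vhat^{\pi^\star}$, and its only policy is $0$-greedy. Lemma~\ref{lem:onesided} gives $H-\Vhat^{\pi^\star}\le H-V^\star+\Delta$ with probability at least $1-|\cS|e^{-\beta}$.

Now take $\beta=\log(2\SA/\delta)$ and apply Lemma~\ref{lem:onesided} to $\cM$ as well. With probability at least $1-\delta$, every $\omega$-greedy policy $\pi$ satisfies
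\[
V^\star\le\Vhat^{\pi^\star}+\Delta\le\Vhat^\star+\Delta\le V^\pi+2\Delta+\omega H .
\]
This is the claimed bound. \qed

\subsection{Breaking ties}

An action gap plays no part in the statistical analysis. We need one only to show that the iterative solvers find $\pip$ exactly. The following version of \citet[Lemma~6]{li2020} is proved in Appendix~\ref{app:tie}.

\begin{lemma}\label{lem:tie}
Let $|\cA|\ge2$ and $\eta>0$. With probability at least $1-\SA\eta/\xi$,
\[
\Vhat^\star_\pp(s)-\Qhat^\star_\pp(s,a)>\eta\qquad\text{for all }s\in\cS\text{ and all }a\ne\pip(s).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

If $|\cA|=1$, there is only one policy and nothing to prove. Assume $|\cA|\ge2$. Note that $\xi H\le\varepsilon/2$ and $\xi\le1/2$. We show that each part fails with probability at most $\delta/2$.

\paragraph{Part (a).}
Condition on $\zeta$. Apply Theorem~\ref{thm:plain}, with $\omega=0$ and failure probability $\delta/2$, to the rewards $r_\pp/(1+\xi)\in[0,1]$. Rescaling does not change the optimal policies, so
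\[
V_\pp^\star-V_\pp^{\pip}\le4(1+\xi)\sqrt{\frac{H^3\log(4\SA/\delta)}{N}}\le6\varepsilon\sqrt{\frac{3}{c_0}}=\frac\varepsilon2 .
\]
Here we used \eqref{eq:assume} and $\log\frac{4\SA}\delta\le3\log\frac{\SA}{(1-\gamma)\varepsilon\delta}$, which holds because $\SA\ge2$ and $(1-\gamma)\varepsilon\le1$. Every policy satisfies $V^\pi\le V^\pi_\pp\le V^\pi+\xi H$. Therefore
\[
V^\star-V^{\pip}\le V_\pp^\star-V_\pp^{\pip}+\xi H\le\varepsilon,
\]
and $Q^\star(s,a)-Q^{\pip}(s,a)=\gamma P_{s,a}(V^\star-V^{\pip})\le\gamma\varepsilon$.

\paragraph{Part (b).}
QVI computes $Q_{k+1}=\widehat{\cT}_\pp Q_k$. PI computes $Q_k=\Qhat_\pp^{\pi_k}$ and takes $\pi_{k+1}$ greedy for $Q_k$, so that $\widehat{\cT}_\pp Q_k\le Q_{k+1}\le\Qhat^\star_\pp$. In both cases $Q_0$ and $\Qhat_\pp^\star$ have entries in $[0,2H]$, and contraction gives
\[
\|Q_k-\Qhat^\star_\pp\|_\infty\le2H\gamma^k\le2He^{-k/H}.
\]
Apply Lemma~\ref{lem:tie} with $\eta=\frac{\xi\delta}{2\SA}$. On the resulting event, $\pip$ is the only greedy policy for $Q_k$ as soon as $2He^{-k/H}\le\eta/2$. This holds for all
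\[
k\ge H\log\frac{4H}{\eta}=\frac1{1-\gamma}\log\frac{16|\cS|^6|\cA|^6}{(1-\gamma)^2\varepsilon\delta},
\]
which completes the proof. \qed

\subsection{Policy evaluation and finite-horizon MDPs}

The remaining two theorems of \citet{li2020} follow in the same way.

\paragraph{Policy evaluation.}
Fix a policy $\pi$. Apply Lemma~\ref{lem:onesided} to the two single-action MDPs with kernel $P_\pi$ and rewards $r_\pi$ and $1-r_\pi$. With probability at least $1-\delta$,
\[
\|\Vhat^\pi-V^\pi\|_\infty\le2\sqrt{H^3\log(2|\cS|/\delta)/N}.
\]

\paragraph{Finite horizon.}
In this paragraph, $H$ is the horizon of an undiscounted MDP with kernels $P_h$ and rewards $r_h\in[0,1]$, and there are $N$ independent samples for each $(s,a,h)$. Let $\pi$ be obtained by backward induction in the empirical MDP. Take $\beta=\log(2H\SA/\delta)$, and let $\lambda,b,\Delta$ be as in Lemma~\ref{lem:onesided} and its proof.

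Since $\Vhat^\star_{h+1}$ is independent of $\Phat_h$, inequality \eqref{eq:markov} applies to it directly. Combine it with \eqref{eq:key} and \eqref{eq:linear} from Appendix~\ref{app:convex}, taking $\gamma=1$ and the function $f$ defined there. With probability at least $1-\delta/2$,
\[
f(\Vhat_h^\star)\le r_{h,\pi}+b+P_{h,\pi}f(\Vhat^\star_{h+1})\qquad\text{for all }1\le h\le H.
\]
Unrolling from $\Vhat^\star_{H+1}=0$ and using \eqref{eq:lower} gives $\Vhat_h^\star\le V_h^\pi+\Delta$. Reflecting the rewards as in Section~\ref{sec:proof-plain} gives $V_h^\star\le\Vhat_h^\star+\Delta$ for all $h$, again with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$,
\[
V_h^\star-V_h^\pi\le4\sqrt{H^3\log(2H\SA/\delta)/N}\qquad\text{for all }h.
\]
The same bound holds for $Q_h^\star-Q_h^\pi=P_h(V^\star_{h+1}-V^\pi_{h+1})$.

\section{Discussion}

The minimax guarantee for model-based planning over the full range of accuracies follows from Markov's inequality, the contraction principle and convexity. No sample size barrier arises, because no step absorbs an error term into the left-hand side of an inequality. We close with two directions.
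\begin{itemize}
\item \emph{Instance-dependent bounds.} We have proved only worst-case bounds. The variance-based analyses give more, such as the instance-dependent evaluation bound of \citet[Lemma~1]{li2020} and the span-based and average-reward results of \citet{zurek2026}. It would be interesting to know how much of this a change of variables can recover.
\item \emph{Other Bellman operators.} The proof of Lemma~\ref{lem:decouple} uses only that the empirical operator is a sup-norm contraction with independent coordinates, and that the confidence bound preserves the contraction. It may therefore be useful for Markov games and regularized MDPs.
\end{itemize}

\appendix

\section{Proofs of auxiliary lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

Let
\[
f(x):=\frac{e^{\lambda x}-1}{\lambda e^{\lambda H}} .
\]
This function is convex, $f(0)=0$, and $0<f'(x)\le1$ for $x\le H$. We claim that for $x\le H$, $c\ge0$ and $y\in\real$,
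\begin{equation}\label{eq:key}
x\le c+\gamma y\quad\Longrightarrow\quad f(x)\le c+\gamma f(y).
\end{equation}
Indeed, the tangent at $x$ gives $f(x)-f(\gamma y)\le f'(x)(x-\gamma y)\le c$, and convexity with $f(0)=0$ gives $f(\gamma y)\le\gamma f(y)$. Also, by the definition of the exponential mean,
\begin{equation}\label{eq:linear}
f\big(\cL_{s,a}(V)\big)=P_{s,a}f(V).
\end{equation}
Apply \eqref{eq:key} with $x=V(s)$, $c=r_\pi(s)+b$ and $y=\cL_{s,\pi(s)}(V)$. By \eqref{eq:linear}, the result is the linear inequality
\[
(I-\gamma P_\pi)f(V)\le r_\pi+b .
\]
Multiplying by the nonnegative matrix $(I-\gamma P_\pi)^{-1}$ yields $f(V)\le V^\pi+bH$. Finally, the tangent at $0$ gives
\begin{equation}\label{eq:lower}
f(x)\ge e^{-\lambda H}x\ge(1-\lambda H)x\ge x-\lambda H^2\qquad\text{for }0\le x\le H,
\end{equation}
and so $V\le f(V)+\lambda H^2\le V^\pi+bH+\lambda H^2$. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

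Fix $(s,a)$ and define two real-valued functions on $\real^{\cS\times\cA}$:
\[
F(Q):=r(s,a)+\gamma\Phat_{s,a}V_Q,\qquad G(Q):=r(s,a)+\gamma\big(\cL_{s,a}(V_Q)+b\big).
\]
Both are $\gamma$-Lipschitz in $\|\cdot\|_\infty$. We must show that $F(\Qhat^\star)\le G(\Qhat^\star)$ with probability at least $1-e^{-\lambda Nb}$.

The function $F$ is the $(s,a)$ coordinate of the empirical Bellman operator $\widehat{\cT}$. Replace this one coordinate by $G$. The new operator is still a $\gamma$-contraction, so it has a unique fixed point $\Qtil$. It does not involve the samples drawn at $(s,a)$, so $\Qtil$ is independent of them. Conditioning on the other samples and using \eqref{eq:markov}, we get
\begin{equation}\label{eq:event}
F(\Qtil)\le G(\Qtil)
\end{equation}
with probability at least $1-e^{-\lambda Nb}$.

Suppose that \eqref{eq:event} holds, and put
\[
d:=\Qtil(s,a)-\Qhat^\star(s,a)=G(\Qtil)-F(\Qhat^\star).
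\]
In every other coordinate the two operators agree, so there the fixed points differ by at most $\gamma\|\Qtil-\Qhat^\star\|_\infty$. Since $\gamma<1$, it follows that $\|\Qtil-\Qhat^\star\|_\infty=|d|$. By \eqref{eq:event},
\[
d\ge F(\Qtil)-F(\Qhat^\star)\ge-\gamma|d|,
\]
which forces $d\ge0$. Therefore $G(\Qhat^\star)\ge G(\Qtil)-\gamma d\ge G(\Qtil)-d=F(\Qhat^\star)$. \qed

\subsection{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

Fix $(s,a)$, and condition on the samples and on all perturbations other than $\zeta(s,a)$. Let $W$ be the optimal value function of $\widehat{\cM}_\pp$ when action $a$ is forbidden in state $s$. It does not depend on $\zeta(s,a)$, so
\[
Z:=W(s)-r(s,a)-\zeta(s,a)-\gamma\Phat_{s,a}W
\]
is uniform on an interval of length $\xi$. If $\pip(s)\ne a$, then $\Vhat_\pp^\star=W$, and the nonnegative gap $\Vhat^\star_\pp(s)-\Qhat^\star_\pp(s,a)$ equals $Z$. The claim can thus fail at $(s,a)$ only if $Z\in[0,\eta]$, which has probability at most $\eta/\xi$. A union bound over $(s,a)$ finishes the proof. \qed

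\section{The iteration count in Theorem~\ref{thm:main}}\label{app:iter}

This appendix justifies Remark~\ref{rem:iter} and is not used elsewhere. Take $\varepsilon=H$, $\delta=1/2$, four states and two actions. The count printed in \citet{li2020} is then $O(H)$. We show that QVI, started in $[0,H]^{\cS\times\cA}$, can need $\Omega(H\log H)$ iterations. We use only that $\xi\le1/2$, which for any other value of $c_1$ is ensured by taking $\varepsilon$ to be a small constant multiple of $H$.

The states are $x_1,x_2,y_1,y_2$. Both actions lead from $x_1$ to $x_2$ and from $x_2$ to $x_1$, with reward $0$. Action $j\in\{1,2\}$ leads from $y_i$ to $x_j$, with reward $1$ if $i=j$ and $0$ otherwise. The transitions are deterministic, so $\Phat=P$. With $m_i=\max_a\zeta(x_i,a)$, we have
\[
D:=\Vhat_\pp^\star(x_1)-\Vhat_\pp^\star(x_2)=\frac{m_1-m_2}{1+\gamma}\in[-\xi,\xi].
\]
In state $y_i$, action $i$ is better than the other action by at least $1-\xi-\gamma\xi>0$. Hence $\pip(y_i)=i$.

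Start QVI from the Q-function that equals $H$ at $x_1$ and $0$ elsewhere, and let $D_k=V_{Q_k}(x_1)-V_{Q_k}(x_2)$. Then $D_{k+1}=m_1-m_2-\gamma D_k$, so $D_k-D=(-\gamma)^k(H-D)$ and $|D_k|\ge\gamma^kH-1$. For $k\ge1$ and both values of $i$, the difference $Q_k(y_i,1)-Q_k(y_i,2)$ is within $3/2$ of $\gamma D_{k-1}$. As long as $\gamma^kH>5/2$, we have $\gamma|D_{k-1}|>3/2$. The greedy policy then picks the same action at $y_1$ and $y_2$, and so differs from $\pip$. This lasts for $\Omega(H\log H)$ iterations as $H\to\infty$.

The example does not address PI or special initializations of QVI. For those we claim only the count in Theorem~\ref{thm:main}(b).

\end{document}
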